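\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\T}{\mathsf{T}}

\title{Optimal sandwich bounds for Lyapunov functions\\ that cannot be Morse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the linearization at a globally asymptotically stable equilibrium has a nontrivial Jordan block on the imaginary axis. Then no Lyapunov function locally satisfies $a_1\|x\|^p\leq V(x)\leq a_2\|x\|^q$ with $p=q$. We ask how far apart the two bounds must be, for continuous $V$. For $C^1$ and for $C^2$ vector fields we characterize all pairs of $\mathcal{K}_\infty$ bounds that some such system admits. For powers, the conditions are $p/q>1$ and $p/q>3/2$. When the only such block is a single nilpotent $2\times 2$ block, we find the optimal ratio at every order of smoothness. For smooth vector fields it is $2$ if the linearization has a one-dimensional kernel, and it drops to $5/3$ if the kernel is larger. A cubic system on $\R^3$ attains $5/3$. If the largest block has size $k$, we prove the lower bound $2-1/k$ for $C^2$ vector fields and attain $(2k+1)/3$ after adding one state. The lower bounds force bi-Lipschitz neural certificates on annuli to have large distortion.
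\end{abstract}

\section{Introduction}
The converse theorems of Massera, Kurzweil and Wilson equip every globally asymptotically stable equilibrium with a Lyapunov function that lies between two $\mathcal{K}_\infty$ functions of $\|x\|$, \textit{e.g.}, see \cite{BR}. They do not say which two. This matters for learning, since an architecture often fixes these bounds in advance. For instance, the squared norm of a bi-Lipschitz network \cite{WDM} that fixes the origin lies between two quadratics.

Jongeneel \cite{J1,J2} identified a linear obstruction. If $\D f(0)$ has an imaginary eigenvalue that is not semisimple, then no Lyapunov function is Morse, and no continuous one lies between two multiples of the same power of $\|x\|$ \cite[Prop.~1]{J1}. The extension to $\mathcal{K}_\infty$ bounds and a complete characterization are left open there. In this note we study how far the obstruction extends.

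Equal powers correspond to the uniform Lipschitz stability of \cite{DE}. Stability criteria in the presence of critical Jordan blocks are classical \cite{KS}, and for linear control systems the size of such a block governs optimal stabilization prefactors \cite{QW}. Recent counterexamples \cite{LF,Planar} exclude polynomial or semialgebraic Lyapunov functions for particular vector fields. Our question is different: we fix the linearization and optimize over \textit{all} nonlinear terms of a given regularity. We are not aware of earlier sharp results of this kind.

\subsection{Setting}
For $r\in[1,\infty]$, let $\mathcal{S}^r_0(\R^n)$ be the set of $C^r$ vector fields $f$ on $\R^n$ under which $0$ is globally asymptotically stable (GAS). For non-integer $r$ we mean that the derivatives of order $\lfloor r\rfloor$ are locally H\"older with exponent $r-\lfloor r\rfloor$. The semiflow is $\phi$, and $\|\cdot\|$ is the Euclidean norm.

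A \textbf{\textit{Lyapunov function}} is a continuous, coercive, positive definite function that decreases strictly along nonzero solutions. As in \cite[Prop.~1]{J1}, differentiability is not required (see Remark~\ref{rem:flat}). We say that $f$ \textbf{\textit{admits the sandwich}} $(\alpha_1,\alpha_2)\in\mathcal{K}_\infty\times\mathcal{K}_\infty$ when some Lyapunov function satisfies
\begin{equation}
\label{equ:sandwich}
\alpha_1(\|x\|)\leq V(x)\leq\alpha_2(\|x\|)\quad\text{for all $x$ near $0$}.
\end{equation}
It \textbf{\textit{admits the ratio}} $\kappa$ when this holds for $\alpha_1(s)=a_1s^p$ and $\alpha_2(s)=a_2s^q$, with some real $a_1,a_2,p,q>0$ such that $p/q=\kappa$.

Let $A$ be a real matrix with spectrum in the closed left half-plane, and let $k(A)$ be the size of its largest Jordan block on the imaginary axis. We call $A$ \textbf{\textit{obstructed}} when $k(A)\geq 2$. We call it \textbf{\textit{simply obstructed}} when it has exactly one Jordan block of size greater than one on that axis, and this block is $2\times 2$ with eigenvalue $0$. In these terms, \cite[Prop.~1]{J1} says that an obstructed linearization excludes the ratio $1$.

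\medskip\noindent
\textbf{Contribution:} We provide (i) the complete $\mathcal{K}_\infty$ form of the obstruction for $C^1$ and $C^2$ vector fields (Theorem~\ref{thm:K}); (ii) cubic systems that use one added state to admit the ratio $(2k(A)+1)/3$ (Theorem~\ref{thm:cubic}); (iii) the optimal ratio for every simply obstructed matrix and every $r$ (Theorem~\ref{thm:main}); and (iv) lower bounds on the distortion of invertible neural certificates (Corollary~\ref{cor:distortion}). The cases that we do not settle are listed in the conclusion.

\subsection{The planar example is not optimal, in general}
The model example in \cite{J1} is, for $\varepsilon>0$,
\begin{equation}
\label{equ:planar}
\dot x_1=x_2-\varepsilon x_1^3,\qquad \dot x_2=-x_1^3-x_2^3.
\end{equation}
Its Lyapunov function $x_1^4/4+x_2^2/2$ has ratio $2$. One may expect that no smooth vector field does better. A force proportional to $x_1^2$ points the wrong way on one side of the origin, so a restoring force appears to be at least cubic. We will confirm this in the plane. It fails in $\R^3$: the system
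\begin{equation}
\label{equ:cubic}
\dot x_1=x_2-ux_1,\qquad \dot x_2=-ux_1-u^2x_2,\qquad \dot u=x_1^2-u^3
\end{equation}
has the same Jordan block, is GAS, and admits the ratio $5/3$. The new state accumulates $x_1^2$, which gives the quadratic force $-ux_1$ the right sign on both sides. We will also see that $5/3$ is optimal for smooth vector fields on $\R^3$.

\section{Sandwiches and overshoot}
For $f\in\mathcal{S}^1_0(\R^n)$, define the \textbf{\textit{overshoot}}
\[
G_f(s):=\sup\{\|\phi^t(x)\|:\|x\|\leq s,\ t\geq0\}.
\]
Clearly $G_f(s)\geq s$, and stability gives $G_f(s)\to0$ as $s\to0^+$. All limits in $s$ below are for $s\to 0^+$. The next lemma is a standard converse argument, which we include to keep track of the bounds.

\begin{lemma}[Sandwiches measure overshoot]
\label{lem:overshoot}
Let $f\in\mathcal{S}^1_0(\R^n)$, $\alpha_1,\alpha_2\in\mathcal{K}_\infty$ and $\gamma:=\alpha_1^{-1}\circ\alpha_2$.
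\begin{enumerate}[(i)]
\item If $f$ admits the sandwich $(\alpha_1,\alpha_2)$, then $G_f(s)\leq\gamma(s)$ for all small $s$.
\item If $G_f(s)<\gamma(s)$ for all small $s>0$, then $f$ admits this sandwich.
\end{enumerate}
In particular, $f$ admits the ratio $\kappa$ if and only if $G_f(s)=O(s^{1/\kappa})$.
\end{lemma}
\begin{proof}
\textit{(i)} For small $x$ the solution stays where \eqref{equ:sandwich} holds. Hence $\alpha_1(\|\phi^t(x)\|)\leq V(\phi^t(x))\leq V(x)\leq\alpha_2(\|x\|)$.

\textit{(ii)} The function $M(x):=\sup_{t\geq0}\|\phi^t(x)\|$ does not increase along solutions, and $\|x\|\leq M(x)\leq G_f(\|x\|)$. It is continuous at $0$ by stability. It is continuous near any other point, since there the supremum can be restricted to a fixed compact time interval. Let $V_0$ be a smooth Lyapunov function \cite[Thm.~2.4]{BR}, and suppose that $G_f<\gamma$ on $(0,s_0]$. For $c>0$ set
\begin{align*}
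b(c)&:=\inf\{\alpha_2(\|x\|)-\alpha_1(M(x)):\|x\|\leq s_0,\ V_0(x)\geq c\}\in(0,\infty],\\
\beta(c)&:=\int_0^c\min\{1,b(\sigma)\}e^{-\sigma}\,\mathrm{d}\sigma,
\end{align*}
and let $\beta(0):=0$. Then $\beta$ is continuous and strictly increasing, and $\beta\leq b$ because $b$ is nondecreasing. So $V:=\alpha_1\circ M+\beta\circ V_0$ is a Lyapunov function that satisfies \eqref{equ:sandwich} for $\|x\|\leq s_0$.
\end{proof}

Below, $c,C>0$ are constants that do not depend on $s$ or $t$ and may change between lines. A linear change of coordinates replaces $G_f(s)$ by a function between $C^{-1}G_f(s/C)$ and $CG_f(Cs)$, so we may choose convenient coordinates. When $k(A)=2$ we use $x=(y,v,w)\in\R^m\times\R^m\times\R^{n-2m}$, $m\geq 1$, with
\begin{equation}
\label{equ:coordinates}
Ax=(Jy+v,\ Jv,\ Bw),\qquad J^{\T}=-J,\qquad \langle w,Bw\rangle\leq0.
\end{equation}
These coordinates come from the real Jordan form, together with a quadratic Lyapunov function for the Hurwitz part.

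\section{Obstructions beyond homogeneity}
We start with a quantitative form of the argument in \cite[Prop.~1]{J1}.

\begin{proposition}[A bound from the linearization]
\label{prop:linear}
Let $f\in\mathcal{S}^r_0(\R^n)$ with $r\in[1,2]$. Suppose that $A:=\D f(0)$ is obstructed and set $k:=k(A)$. Then $G_f(s)/s\to\infty$, and for small $s$,
\[
G_f(s)\geq cs^{1/\kappa_0},\qquad \kappa_0:=1+(r-1)(k-1)/k.
\]
\end{proposition}
\begin{proof}
Near $0$ we have $\|f(x)-Ax\|\leq\eta(\|x\|)\|x\|$ for a positive nondecreasing $\eta$ with $\eta(0^+)=0$. If $r>1$, we may take $\eta(s)=Cs^{r-1}$. Moreover, $\|e^{tA}\|\leq C(1+t)^{k-1}$ for $t\geq0$, and $\|e^{tA}\|\geq ct^{k-1}$ for $t\geq1$.

Put $\epsilon:=G_f(s)$. Apply variation of constants and maximize over initial states of norm $s$. This gives
\[
cst^{k-1}\leq\epsilon+Ct^k\eta(\epsilon)\epsilon\qquad(t\geq1).
\]
The choice $t=\eta(\epsilon)^{-1/k}$ yields $s\leq C\epsilon\,\eta(\epsilon)^{(k-1)/k}$, which implies both claims.
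\end{proof}

For $r=2$ the ratio is therefore at least $2-1/k\geq 3/2$. The value $3/2$ itself is never reached.

\begin{proposition}[An obstruction for $C^2$ vector fields]
\label{prop:C2}
If $f\in\mathcal{S}^2_0(\R^n)$ and $\D f(0)$ is obstructed, then $G_f(s)/s^{2/3}\to\infty$.
\end{proposition}
\begin{proof}
For $k\geq3$, Proposition~\ref{prop:linear} gives $G_f(s)\geq cs^{3/5}$. So let $k=2$ and use \eqref{equ:coordinates}. Let $Q_0(y)$ be the quadratic Taylor term of the $v$-component of $f(y,0,0)$. The coefficients of the quadratic map $e^{-tJ}Q_0(e^{tJ}\,\cdot\,)$ are finite sums of sinusoids in $t$. Let $Q$ be its time average.

There are a unit vector $d\in\R^m$ and $a\geq0$ with $Q(d)=ad$, \textit{cf}.~\cite{KY}. Indeed, if $m\geq2$ and $Q(d)$ were never a multiple of $d$, then $Q/\|Q\|$ would be homotopic to the identity of the sphere, whereas an even map has even degree. The case $m=1$ is trivial. Replacing $d$ by $-d$ changes the sign of $a$.

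Now suppose that $G_f(s)\leq Ls^{2/3}$ along a sequence $s\to0^+$. Put $h:=s^{1/3}$, take the solution starting at $(0,sd,0)$, and define
\[
Y(\sigma):=h^{-2}e^{-tJ}y(t),\qquad Z(\sigma):=h^{-3}e^{-tJ}v(t),\qquad t=\sigma/h.
\]
Then $\|Y\|\leq L$ and $f(x)-Ax=O(h^4)$. On bounded $\sigma$-intervals, \eqref{equ:coordinates} therefore gives $\|v\|+\|w\|=O(h^3)$. Taylor's theorem now shows that, uniformly on such intervals,
\[
Y'=Z+O(h),\qquad Z'=e^{-\sigma J/h}Q_0(e^{\sigma J/h}Y)+o(1).
\]
By Arzel\`a--Ascoli, a subsequence of $(Y,Z)$ converges locally uniformly on $[0,\infty)$. In the integrated equations the oscillating terms disappear by the Riemann--Lebesgue lemma. So the limit solves $Y''=Q(Y)$ with $Y(0)=0$ and $Y'(0)=d$. By uniqueness, $Y=gd$ with $g''=ag^2\geq0$. Hence $g(\sigma)\geq\sigma$, which contradicts $\|Y\|\leq L$.
\end{proof}

With more smoothness, the remaining eigenvalues start to matter. Let $\Lambda$ be the set of imaginary eigenvalues of $A$ that are not semisimple.

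\begin{proposition}[Obstructions for smoother vector fields]
\label{prop:smooth}
Let $f\in\mathcal{S}^r_0(\R^n)$ with $r\in(2,3]$, and let $A:=\D f(0)$ be obstructed. Then $G_f(s)\geq cs^{1/\kappa_0}$ for small $s$, where
\begin{enumerate}[(i)]
\item $\kappa_0=\min\{(r+1)/2,\,5/3\}$ if $A$ is simply obstructed, or $\Lambda\not\subseteq\Lambda+\Lambda$, or $k(A)\geq3$; and
\item $\kappa_0=(r+1)/2$ if $A$ is simply obstructed and $\dim\ker A=1$.
\end{enumerate}
\end{proposition}
\begin{proof}
The case $k(A)\geq3$ follows from Proposition~\ref{prop:linear}. So we use \eqref{equ:coordinates} and write
\[
R:=\|x\|(\|v\|+\|w\|)+\|x\|^r.
\]
If $A$ is simply obstructed, then $m=1$ and $J=0$. For some $a\in\R$ and $b\in\R^{n-2}$ we then have
\begin{equation}
\label{equ:Taylor}
\dot y=v+O(\|x\|^2),\qquad \dot v=ay^2+O(R),\qquad \dot w=Bw+by^2+O(R).
\end{equation}

We first show that $a=0$, by an argument of Chetaev type. If not, rescale $(y,v)$ by a nonzero constant so that $a=3/2$. Put $L:=\|b\|+1$ and consider
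\[
S:=\{0<y\leq y_0,\ \ \tfrac12y^{3/2}\leq v\leq2y^{3/2},\ \ \|w\|\leq Lv\}.
\]
On $S$ we have $\dot y=(1+o(1))v$ and $\dot v=(\frac32+o(1))y^2$, as $y_0\to0$. Where $w\neq0$ we also have $\frac{\mathrm{d}}{\mathrm{d}t}\|w\|\leq(\|b\|+o(1))y^2$. So, for small $y_0$, each of the functions
\[
v-\tfrac12y^{3/2},\qquad 2y^{3/2}-v,\qquad Lv-\|w\|
\]
has a positive derivative at its zeros in $S$. Solutions can thus leave $S$ only through $y=y_0$, and they do so because $\dot y\geq y^{3/2}/4$. Since $S$ accumulates at $0$, this contradicts stability.

\textit{(i)} We claim that there are $\lambda\in\mathrm{i}\R$ and complex-valued functions $\xi,\zeta$ of $x$ with
\begin{equation}
\label{equ:chain}
\dot\xi=\lambda\xi+\zeta+O(\|x\|^2),\qquad \dot\zeta=\lambda\zeta+O(R).
\end{equation}
Here $\xi$ is linear in $y$, and $\zeta$ is a nonzero linear function of $v$ plus a quadratic form in $y$. In the simply obstructed case, take $\xi=y$, $\zeta=v$ and $\lambda=0$. In the other case, diagonalize $J$ over $\mathbb{C}$. This gives coordinates $y_j,v_j$ with eigenvalues $\lambda_j\in\Lambda$, numbered so that $\lambda_1\notin\Lambda+\Lambda$. They satisfy
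\[
\dot v_1=\lambda_1v_1+\sum_{i,j}a_{ij}y_iy_j+O(R),\qquad \tfrac{\mathrm{d}}{\mathrm{d}t}(y_iy_j)=(\lambda_i+\lambda_j)y_iy_j+O(R).
\]
Hence \eqref{equ:chain} holds for $\lambda:=\lambda_1$, $\xi:=y_1$ and $\zeta:=v_1-\sum_{i,j}a_{ij}y_iy_j/(\lambda_i+\lambda_j-\lambda_1)$.

Fix a unit vector $d$ with $\zeta(0,d,0)\neq0$. Follow the solution from $(0,sd,0)$ and put $\epsilon:=G_f(s)$. By \eqref{equ:coordinates} we have $\|v\|+\|w\|\leq s+C\epsilon^2t$, and so
\[
R\leq C(\epsilon s+\epsilon^r+\epsilon^3t).
\]
Integrate both equations in \eqref{equ:chain} and use $|\xi|\leq C\epsilon$. This gives
\begin{equation}
\label{equ:key}
st\leq C\big(\epsilon+\epsilon^2t+\epsilon st^2+\epsilon^rt^2+\epsilon^3t^3\big).
\end{equation}
Take $t=\epsilon^{-\theta}$ with $\theta:=\min\{(r-1)/2,\,2/3\}$. Since $\epsilon t\to0$, the term $\epsilon st^2$ is absorbed by the left-hand side. The other terms on the right are $O(\epsilon)$. Thus $s\leq C\epsilon^{1+\theta}$, as claimed.

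\textit{(ii)} Now $B$ is invertible, or $w$ is absent. Set $\widetilde w:=w+B^{-1}by^2$ and $z:=|v|+\|\widetilde w\|$. By \eqref{equ:Taylor}, $\dot{\widetilde w}=B\widetilde w+O(R)$. Along the same solution as above we get
\[
R\leq C(\epsilon z+\epsilon^r),\qquad z(t)\leq s+C\int_0^tR.
\]
For $t\leq1/\epsilon$, Gr\"onwall's inequality gives $z\leq C(s+\epsilon^rt)$, and hence $R\leq C(\epsilon s+\epsilon^r)$. So on this interval \eqref{equ:key} holds without its last term. Take $t=c_1\epsilon^{-(r-1)/2}$. Then $\epsilon t\leq c_1$, so the term $\epsilon st^2$ is again absorbed if the constant $c_1\in(0,1]$ is small. We conclude that $s\leq C\epsilon^{(r+1)/2}$.
\end{proof}

\section{A complete characterization in low regularity}
Next we show that, for $r=1$ and $r=2$, the limits in Propositions~\ref{prop:linear} and~\ref{prop:C2} cannot be strengthened.

\begin{theorem}[The obstruction for $\mathcal{K}_\infty$ bounds]
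\label{thm:K}
Let $A\in\R^{n\times n}$ be obstructed, let $\alpha_1,\alpha_2\in\mathcal{K}_\infty$ and set $\gamma:=\alpha_1^{-1}\circ\alpha_2$.
\begin{enumerate}[(i)]
\item Some $f\in\mathcal{S}^1_0(\R^n)$ with $\D f(0)=A$ admits the sandwich $(\alpha_1,\alpha_2)$ if and only if $\gamma(s)/s\to\infty$.
\item If some $f\in\mathcal{S}^2_0(\R^n)$ with $\D f(0)=A$ admits this sandwich, then $\gamma(s)/s^{2/3}\to\infty$. The converse holds when $k(A)=2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Necessity follows from Lemma~\ref{lem:overshoot} and Propositions~\ref{prop:linear} and~\ref{prop:C2}.

For sufficiency we need a gain that vanishes slowly. Given a positive function $\psi$ with $\psi(0^+)=0$, let $\mu_0(s):=\min\{1,\sup_{(0,s]}\psi\}$. Let $\chi$ be a smooth probability density supported in $[1,2]$, and set
\[
\mu(s):=\int\mu_0(s\sigma)\chi(\sigma)\,\mathrm{d}\sigma=\frac1s\int\mu_0(\sigma)\chi(\sigma/s)\,\mathrm{d}\sigma.
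\]
Then $\mu:(0,\infty)\to(0,1]$ is smooth and nondecreasing, and $\mu\geq\psi$ near $0$. Also $|s^j\mu^{(j)}(s)|\leq C_j\mu_0(2s)\to0$ for every $j\geq0$. Put $\mu(0):=0$. The constants $C_A$ below depend only on $A$.

\textit{(i)} Let $f(x):=Ax-\mu(\|x\|)x$. This vector field is $C^1$ with $\D f(0)=A$, and its solutions satisfy
\[
x(t)=\exp\Big(-\int_{t_0}^t\mu(\|x\|)\Big)\,e^{(t-t_0)A}x(t_0).
\]
During an excursion outside the ball of radius $s$, the integrand is at least $\mu(s)$. With $k:=k(A)$, this gives
\[
G_f(s)\leq s\,\sup_{t\geq0}e^{-\mu(s)t}\|e^{tA}\|\leq C_As\,\mu(s)^{1-k}.
\]
Choose $\psi(s):=(2C_As/\gamma(s))^{1/(k-1)}$. Then $G_f\leq\gamma/2$ near $0$, so the origin is stable. Every solution enters every ball around $0$, since otherwise it would decay exponentially. Hence $0$ is GAS, and Lemma~\ref{lem:overshoot} applies.

\textit{(ii)} In the coordinates \eqref{equ:coordinates}, define
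\begin{equation}
\label{equ:spring}
\begin{aligned}
f(x)&:=Ax-\big(0,\ \mu(\|y\|)\|y\|y,\ 0\big)-\|x\|^2x,\\
H(x)&:=\tfrac12\|v\|^2+\tfrac12\|w\|^2+\int_0^{\|y\|}\sigma^2\mu(\sigma)\,\mathrm{d}\sigma.
\end{aligned}
\end{equation}
For $j\leq2$, the $j$th derivative of $\mu(\|y\|)\|y\|y$ is $o(\|y\|^{2-j})$. So $f$ is $C^2$ with $\D f(0)=A$. The function $H$ is coercive and positive definite, and
\[
L_fH\leq-\|x\|^2\big(\mu(\|y\|)\|y\|^3+\|v\|^2+\|w\|^2\big)<0\qquad(x\neq0).
\]
Hence $0$ is GAS. A solution with $\|x(0)\|\leq s\leq1$ keeps $H\leq s^2$. So $\|v\|^2+\|w\|^2\leq2s^2$, and either $\|y\|\leq2s$ or $\mu(s)\|y\|^3/4\leq s^2$. As $\mu$ is nondecreasing, we obtain $G_f(s)\leq C_As^{2/3}\mu(s)^{-1/3}$ for small $s$, also in the original coordinates. Choose $\psi(s):=(2C_As^{2/3}/\gamma(s))^3$ and apply Lemma~\ref{lem:overshoot}.
\end{proof}

\section{Lowering the ratio with one more state}
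We now construct a family of systems that contains \eqref{equ:cubic}. Two ingredients are borrowed. A gain that integrates the squared output is standard in adaptive stabilization \cite{WB}. The function $W$ below extends the Sonin--P\'olya function $y^2+\dot y^2/u$ for the equation $\ddot y+u(t)y=0$ \cite[\S7.31]{Sz}. Since $W$ is singular at $u=0$, a separate estimate is needed until the gain has grown enough. That estimate determines the exponent.

\begin{theorem}[Cubic systems with small overshoot]
\label{thm:cubic}
Let $A\in\R^{n\times n}$ be obstructed and set $k:=k(A)$. There is a cubic polynomial vector field $f\in\mathcal{S}^\infty_0(\R^{n+1})$ with $\D f(0)=A\oplus0$ that admits the ratio $(2k+1)/3$.
\end{theorem}
\begin{proof}
We leave the Hurwitz part of $A$ linear and decoupled. It contributes $O(s)$ to the overshoot, so we may assume that all eigenvalues are imaginary.

By the real Jordan form, we can take $A=J+N$ on an orthogonal sum $E_1\oplus\dots\oplus E_k$ with the following properties. The map $N$ vanishes on $E_1$ and sends $E_{i+1}$ isometrically into $E_i$. The skew matrix $J$ preserves each $E_i$ and commutes with $N$, hence also with $N^{\T}$. Write $y=(y_1,\dots,y_k)$ accordingly. Let $\Pi$ be the orthogonal projection onto $E_1$, and let $\Delta$ act on $E_i$ as multiplication by $i-1$. The system is
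\begin{equation}
\label{equ:general}
\dot y=(J+N-uN^{\T}-u\Pi-u^2\Delta)y,\qquad \dot u=\|y_1\|^2-u^3.
\end{equation}
Replacing $y$ by $e^{-tJ}y$ removes $J$ and preserves each $\|y_i\|$. So in the estimates we take $J=0$.

\textit{Step 1: positive gain.} The half-space $u>0$ is forward invariant, since $\dot u\geq-u^3$. On it, define
\[
W:=u^2+\sum_{i=1}^ku^{1-i}\|y_i\|^2.
\]
In $\dot W$, the contributions of $N$ and $-uN^{\T}$ cancel. The contribution $-2u\|y_1\|^2$ of $-u\Pi$ cancels against part of $2u\dot u$. What remains is
\begin{equation}
\label{equ:W}
\dot W=-2u^4-(\|y_1\|^2+u^3)\sum_{i=2}^k(i-1)u^{-i}\|y_i\|^2\leq-2u^4.
\end{equation}
Note also that $u^2\leq W$ and $\|y_i\|^2\leq u^{i-1}W$.

\textit{Step 2: observability.} There is a constant $C_0$ with the following property. If
\begin{equation}
\label{equ:LTV}
Y'=(N-b_1N^{\T}-b_2\Pi-b_3\Delta)Y\quad\text{on }[0,1]
\end{equation}
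for continuous scalar functions with $|b_j|\leq1$, then
\begin{equation}
\label{equ:obs}
\|Y(1)\|^2\leq C_0\int_0^1\|Y_1\|^2.
\end{equation}
If not, there are solutions of such equations with $\|Y(1)\|=1$ and $\int_0^1\|Y_1\|^2\to0$. They are uniformly bounded and uniformly Lipschitz. So a subsequence converges uniformly to some $\overline Y$ with $\overline Y_1\equiv0$. Suppose that $\overline Y_1,\dots,\overline Y_i$ vanish, where $i<k$. Passing to the limit in the integrated equation for $Y_i$ gives $\int_0^\sigma N\overline Y_{i+1}=0$ for all $\sigma$. Since $N$ is injective on $E_{i+1}$, also $\overline Y_{i+1}\equiv0$. By induction $\overline Y\equiv0$, which contradicts $\|\overline Y(1)\|=1$.

\textit{Step 3: global attractivity.} Suppose first that $u$ is positive at some time. By Step~1 the solution is bounded and $\int^\infty u^4<\infty$. As $\dot u$ is bounded, $u\to0$. Suppose instead that $u\leq0$ throughout. Then $\dot u\geq|u|^3$, so $u$ is bounded. The equation for $y$ is linear with bounded coefficients, so the solution exists for all $t\geq0$, and again $u\to0$. In both cases,
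\[
\int_t^{t+1}\|y_1\|^2=u(t+1)-u(t)+\int_t^{t+1}u^3\longrightarrow0.
\]
Once $|u|\leq1$, we can apply \eqref{equ:obs} on $[t,t+1]$ to obtain $y\to0$.

\textit{Step 4: overshoot.} Let $h\in(0,1)$, and take an initial state of norm at most $s:=h^{2k+1}$. Then $|u(0)|<h^4$. Let $t_1\in(0,\infty]$ be the first time at which $u=h^4$. Since $\dot u>0$ whenever $u<0$, we have $|u|\leq h^4$ up to time $t_1$. Rescale by
\[
Y_i(\sigma):=h^{-(2i+1)}y_i(\sigma/h^2),\qquad U(\sigma):=h^{-4}u(\sigma/h^2).
\]
For $\sigma\leq h^2t_1$ we have $|U|\leq1$. The vector $Y$ solves the equation in \eqref{equ:LTV} with $(b_1,b_2,b_3)=(U,h^2U,h^6U^2)$, and
\[
U'=\|Y_1\|^2-h^6U^3,\qquad \|Y(0)\|\leq1.
\]
Hence $\int\|Y_1\|^2\leq3$ over every unit interval in this range. Use Gr\"onwall's inequality for $\sigma\leq1$ and \eqref{equ:obs} for $\sigma\geq1$. This gives $\|Y\|\leq C$, with $C$ independent of $h$, of $t_1$ and of the initial state. So $\|(y,u)\|\leq Ch^3$ up to time $t_1$.

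If $t_1<\infty$, then
\[
W(t_1)=h^8+h^6\|Y(h^2t_1)\|^2\leq Ch^6.
\]
By Step~1, $\|(y,u)\|\leq Ch^3$ at all later times too. We have shown that $G_f(s)\leq Cs^{3/(2k+1)}$ for $s<1$. In particular the origin is stable, and so it is GAS by Step~3. Lemma~\ref{lem:overshoot} completes the proof.
\end{proof}

\begin{remark}[On the regularity of $V$]
\label{rem:flat}
For \eqref{equ:cubic} one cannot ask $V$ to be $C^\infty$ at the origin as well. Every $C^\infty$ Lyapunov function of this system has a vanishing Taylor series at $0$, a phenomenon also found in \cite{Planar} for a planar cubic.

Suppose otherwise. Give $(x_1,x_2,u)$ the weights $(3,5,4)$, and let $P$ be the nonzero part of the Taylor series with least weight. By scaling, $P\geq0$ and $XP+x_1^2\partial_uP\leq0$, where $X:=x_2\partial_{x_1}-ux_1\partial_{x_2}$. Expand $P=P_d+P_{d+1}+\cdots$ by degree in $(x_1,x_2)$, with $P_d\neq0$. For $u>0$ the orbits of $X$ are closed, so $Xg\leq0$ forces $Xg=0$. Letting $(x_1,x_2)\to0$ therefore gives in turn, for $u>0$,
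\[
XP_d=0,\qquad XP_{d+1}=0,\qquad XP_{d+2}+x_1^2\partial_uP_d\leq0.
\]
The first identity, weighted homogeneity and $P\geq0$ imply $P_d=cu^l(x_2^2+ux_1^2)^{d/2}$, with $c>0$, $l\geq0$ and $l+d>0$. Thus $x_1^2\partial_uP_d>0$ when $x_1\neq0$ and $u>0$. Integrating the last inequality over a closed orbit gives a contradiction.
\end{remark}

\section{Optimal ratios and invertible neural networks}
Combining the obstructions with the constructions gives our main result.

\begin{theorem}[The optimal ratio for a simply obstructed linearization]
\label{thm:main}
Let $A\in\R^{n\times n}$ be simply obstructed, let $r\in[1,\infty]$ and define
\[
\kappa^*:=\begin{cases}\min\{(r+1)/2,\ 2\}&\text{if }\dim\ker A=1,\\ \min\{(r+1)/2,\ 5/3\}&\text{if }\dim\ker A\geq2.\end{cases}
\]
Some $f\in\mathcal{S}^r_0(\R^n)$ with $\D f(0)=A$ admits the ratio $\kappa$ if and only if
\begin{enumerate}[(i)]
\item $\kappa>\kappa^*$, when $r\in\{1,2\}$; and
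\item $\kappa\geq\kappa^*$, when $r\notin\{1,2\}$.
\end{enumerate}
For $r\geq3$, the ratio $\kappa^*$ is attained by a cubic polynomial vector field.
\end{theorem}
\begin{proof}
\textit{(i)} This is Theorem~\ref{thm:K} with $\gamma(s)=Cs^{1/\kappa}$.

\textit{(ii)} Necessity follows from Lemma~\ref{lem:overshoot}, together with Proposition~\ref{prop:linear} for $1<r<2$ and Proposition~\ref{prop:smooth} for $2<r\leq3$. For $r>3$ use $\mathcal{S}^r_0(\R^n)\subseteq\mathcal{S}^3_0(\R^n)$.

For sufficiency it is enough to attain $\kappa^*$. Let $r\in(1,3]\setminus\{2\}$ and take $\mu(\sigma):=\sigma^{r-2}$ in \eqref{equ:spring}. The force $\|y\|^{r-1}y$ is $C^r$ and has zero derivative at $0$. The computation of $L_fH$ is unchanged, and $c\|x\|^{r+1}\leq H(x)\leq C\|x\|^2$ near $0$. So the ratio $(r+1)/2$ is attained. For $r=3$ this vector field is a cubic polynomial, which attains the ratio $2$ in every smoothness class.

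Finally, if $\dim\ker A\geq2$, then $A$ is similar to $A'\oplus0$ with $k(A')=2$. Theorem~\ref{thm:cubic} then provides a cubic polynomial vector field with ratio $5/3$.
\end{proof}

Every obstructed $2\times2$ matrix is simply obstructed and has a one-dimensional kernel. An obstructed $3\times3$ matrix is simply obstructed or has $k(A)=3$. So for $r\geq3$, the least ratio among all systems with an obstructed linearization is exactly $2$ on $\R^2$ and exactly $5/3$ on $\R^3$. The systems \eqref{equ:planar} and \eqref{equ:cubic} attain these values.

We return to learning. For non-hyperbolic equilibria, \cite{J1} asks a certificate $V_\theta=\|\varphi_\theta-\varphi_\theta(0)\|^2$ to decrease only on $K\setminus B_\varrho(0)$, where $K$ is a compact neighbourhood of $0$. One may try the same relaxation for an obstructed system. The bounds above show what this costs for a network with
\[
\nu_1\|x-x'\|\leq\|\varphi_\theta(x)-\varphi_\theta(x')\|\leq\nu_2\|x-x'\|\qquad(x,x'\in K),
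\]
in terms of its \textit{distortion} $\tau:=\nu_2/\nu_1$.

\begin{corollary}[Distortion of certificates on annuli]
\label{cor:distortion}
Let $f\in\mathcal{S}^2_0(\R^n)$ have an obstructed linearization. Let $\tau(\varrho)\in[1,\infty]$ be the infimum of the distortions of maps $\varphi_\theta$ for which $V_\theta$ does not increase along any piece of a solution in $K\setminus B_\varrho(0)$. Then $\varrho^{1/3}\tau(\varrho)\to\infty$ as $\varrho\to0^+$. If $f$ is $C^3$, then for small $\varrho$ we have $\tau(\varrho)\geq c\varrho^{-1/2}$ when $n=2$, and $\tau(\varrho)\geq c\varrho^{-2/5}$ when $n=3$.
\end{corollary}
\begin{proof}
Let $\varrho$ be so small that $K$ contains the closed ball of radius $G_f(\varrho)$. Take a solution with $\|x(0)\|\leq\varrho<\|x(t)\|$, and let $t_0<t$ be the last time at which its norm is $\varrho$. Then $\nu_1^2\|x(t)\|^2\leq V_\theta(x(t))\leq V_\theta(x(t_0))\leq\nu_2^2\varrho^2$. Hence $\tau(\varrho)\geq G_f(\varrho)/\varrho$. Now apply Propositions~\ref{prop:C2} and~\ref{prop:smooth}.
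\end{proof}

These bounds hold for any width, depth and activation function. We do not claim matching upper bounds on $\tau(\varrho)$.

\section{Conclusion}
The gap that a critical Jordan block forces between the two bounds on a Lyapunov function depends on the regularity of the vector field. For smooth vector fields it also depends on neutral modes that the linearization leaves uncoupled from the block.

Two questions remain open. First, for smooth vector fields on $\R^n$ with $n\geq4$, we only know that the infimum of the ratio over all obstructed linearizations lies in $[3/2,5/3]$. By Proposition~\ref{prop:smooth}, a ratio below $5/3$ would require several blocks of size two, none larger, and the resonance $\Lambda\subseteq\Lambda+\Lambda$. Second, for $k\geq3$ our lower bound $2-1/k$ and our upper bound $(2k+1)/3$ do not match. We do not know whether the optimal ratio grows without bound in $k$.

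\end{document}
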